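# The Limits of Action Elimination in Reward-Uncertain Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

Abstract— **We study action elimination in a Markov decision process with known transitions whose reward vector is only known to lie in a polytope. A test may discard an action only if no admissible reward makes it optimal. Let $W$ be the largest range of a single reward. A test has accuracy $(x,y)$ if every action it keeps is within $yW$ of optimal for some reward vector at sup-distance at most $xW/2$ from the polytope. Assuming P ≠ NP, we determine the accuracies attainable in polynomial time for every fixed rational discount factor $\gamma\in(0,1)$. They are exactly those with $(1+\gamma)x+y\ge\gamma^2/(1-\gamma)$ for interval rewards, and exactly those with $(1+\gamma)x+y\ge\gamma/(1-\gamma)$ for general polytopes. One linear program attains both bounds. Under the Exponential Time Hypothesis, doing better takes time nearly exponential in the number of states. It follows that the smallest sup-norm change of the rewards that makes a given action optimal can be approximated within $1/(1-\gamma^2)$, and that every smaller constant is NP-hard. We also show that exact elimination is NP-complete with a single uncertain reward.**

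## I. Introduction

When the rewards of a Markov Decision Process (MDP, cf. [1]) are uncertain, the decision maker usually cannot tell which action is best. It may still be possible to tell that some actions are never best. Removing them, which is called *action elimination*, shrinks the problem without losing any optimal strategy.

Xu and Mannor [2] proposed using this step for minimax regret. They showed that evaluating the maximum regret is NP-hard. They also showed that a minimax regret strategy can be found by a linear program (LP) once a superset of the *efficient* strategies is listed, these being the deterministic strategies that are optimal for some admissible reward. They suggested action elimination as the way to obtain a short list, and noted that it carries no guarantee. We ask how much any tractable elimination procedure can guarantee.

Earlier work approaches this question from three directions. The classical tests [3], [4] compare an upper bound on the value of an action with a lower bound on the value of the state. Enumeration algorithms [5], [6] list the efficient strategies, in time that grows with their number. Finally, related exact questions are known to be hard, such as whether an activity with interval duration can be critical [7], or whether one state is never worse than another when transition probabilities are unknown [8]. None of these results identifies the best approximate test.

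The same question arises in reward poisoning, where one asks how far the rewards must move before a target action becomes optimal. Bounds through the action's optimality gap (cf. [9]) locate this distance within a factor of order $1/(1-\gamma)$. Inapproximability is known for a different version, with Euclidean cost and constraints at many states [10]. There are also recent lower bounds for approximating the minimax regret objective itself [11]. To our knowledge, no approximation threshold was known for eliminating a single action.

Our contributions are as follows.

- Section II defines the accuracy of an elimination test and states the exact boundary of polynomial-time accuracy, for intervals and for polytopes.
- Section III proves that crossing this boundary is NP-hard. It also shows that exact elimination is NP-complete in a case where minimax regret is easy.
- Section IV gives one LP that attains every point of both boundaries.
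- Section V deduces that $1/(1-\gamma^2)$ is the approximation threshold for the sup-norm distance to optimality of an action.

Throughout, the dynamics are known. The lower bounds are worst-case statements and use stochastic transitions.

### A. Preliminaries and Notations

As in [2], an uncertain MDP (uMDP) is a tuple $\langle T,\gamma,S,A,\mathbf p,\mathcal R\rangle$ consisting of a horizon, a discount factor, finite state and action sets, transition probabilities, and a set of admissible reward vectors. The available actions may depend on the state. We write $\mathbf p_{sa}$ for the vector $p(\cdot|s,a)$. Two kinds of horizon are treated together:

- $T=\infty$ and $\gamma\in(0,1)$.
- $3\le T<\infty$ and $\gamma\in(0,1]$. Here the states are partitioned into $T$ stages, each transition leads to the next stage, and $\mathbf p_{sa}=\mathbf 0$ in the last stage.

All data are rational. In the lower bounds, $T$ and $\gamma$ are fixed constants. Define
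$$\Theta_k\triangleq\sum_{i=k}^{T-1}\gamma^i ,$$
so that $\Theta_k=\gamma^k/(1-\gamma)$ when $T=\infty$.

The set $\mathcal R$ is a nonempty bounded polytope given by linear inequalities. Let $\underline{\mathbf r}$ and $\overline{\mathbf r}$ be its coordinatewise minimum and maximum, and let $W\triangleq\|\overline{\mathbf r}-\underline{\mathbf r}\|_\infty$. The *interval case* is $\mathcal R=\{\mathbf r\mid\underline{\mathbf r}\le\mathbf r\le\overline{\mathbf r}\}$. The *polytope case* places no further restriction on $\mathcal R$.

For any reward vector $\mathbf r$, the Bellman operator is
$$(B_{\mathbf r}\mathbf v)(s)\triangleq\max_a\{r(s,a)+\gamma\mathbf p_{sa}^\top\mathbf v\}.$$
It is monotone in $\mathbf r$ and in $\mathbf v$, and its iterates converge to its unique fixed point $\mathbf v_{\mathbf r}$, the optimal value [1]. In particular, $\mathbf v\ge B_{\mathbf r}\mathbf v$ implies $\mathbf v\ge\mathbf v_{\mathbf r}$. The value and the *gap* of an action are
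$$Q_{\mathbf r}(s,a)\triangleq r(s,a)+\gamma\mathbf p_{sa}^\top\mathbf v_{\mathbf r},\qquad \Delta_{\mathbf r}(s,a)\triangleq v_{\mathbf r}(s)-Q_{\mathbf r}(s,a)\ge0 .$$

Let $\boldsymbol\tau$ be the value vector when all rewards equal one, so that $\gamma\mathbf p_{sa}^\top\boldsymbol\tau=\tau(s)-1$ for all $s,a$. Adding a constant $c$ to all rewards adds $c\boldsymbol\tau$ to the values and changes no gap. Hence $\mathbf L\triangleq\mathbf v_{\underline{\mathbf r}}$ and $\mathbf U\triangleq\mathbf v_{\overline{\mathbf r}}$ satisfy
$$\mathbf L\le\mathbf v_{\mathbf r}\le\mathbf U\le\mathbf L+W\boldsymbol\tau,\qquad\forall\,\mathbf r\in\mathcal R. \tag{1}$$

## II. Accuracy of Action Elimination

*Definition 2.1:* Action $a$ is *efficient* at state $s$ if $\Delta_{\mathbf r}(s,a)=0$ for some $\mathbf r\in\mathcal R$. An *elimination test* is an algorithm that receives a uMDP and a pair $(s_0,a_0)$, either keeps or discards $a_0$, and never discards an efficient action.

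If $s$ has positive initial probability, Proposition 4.9 of [2] shows that $a$ is efficient at $s$ exactly when some efficient strategy chooses it there.

A test that keeps everything satisfies this definition. A useful test keeps only actions that are close to being efficient. We measure closeness both in the rewards and in the value.

*Definition 2.2:* For $x\ge0$, let
$$\mathcal R_x\triangleq\{\mathbf r+\mathbf z\mid\mathbf r\in\mathcal R,\ \mathbf 0\le\mathbf z\le xW\mathbf 1\}.$$
A test has *accuracy* $(x,y)$ if, whenever it keeps $a_0$, there is $\mathbf r\in\mathcal R_x$ with $\Delta_{\mathbf r}(s_0,a_0)\le yW$.

Since constant shifts change no gap, it is equivalent to allow all perturbations with $\|\mathbf z\|_\infty\le xW/2$. Accuracy $(0,0)$ is exact elimination. Our main result is the following.

*Theorem 2.3:* Fix $T$, $\gamma$ and $x,y\ge0$. Let $\Theta=\Theta_2$ in the interval case and $\Theta=\Theta_1$ in the polytope case.

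1) If $(1+\gamma)x+y\ge\Theta$, a polynomial-time test has accuracy $(x,y)$.
2) If $(1+\gamma)x+y<\Theta$, no polynomial-time test has accuracy $(x,y)$, unless P = NP.
3) If $(1+\gamma)x+y<\Theta$ and the Exponential Time Hypothesis (ETH) holds, then for no $\eta>0$ does a test with this accuracy run in time $2^{|S|^{1-\eta}}$ times a polynomial in the input size.

For comparison, consider the interval case and the test in the style of [3], [4] that keeps $a_0$ when
$$\overline r(s_0,a_0)+\gamma\mathbf p_{s_0a_0}^\top\mathbf U\ge L(s_0).$$
By (1), a kept action has gap at most $\Theta_0W$ under $\overline{\mathbf r}$. Raising its reward by at most this gap leaves $\mathbf U$ fixed. So the test has accuracy $(x,y)$ whenever $x+y\ge\Theta_0$.

On the other hand, this test needs $x+y\ge\Theta_1$. To see this, give $s_0$ two actions with known rewards $-\Theta_1$ and $0$, and let both lead to the same uncontrolled continuation with rewards in $[0,1]$. The first action is kept, although its gap is at least $\Theta_1-x$ throughout $\mathcal R_x$.

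Thus, for $T=\infty$ and $\gamma\to1$, the best polynomial-time test improves on the classical one by a factor tending to two when $y=0$, and by a factor tending to one when $x=0$, unless P = NP.

## III. Computational Complexity

This section proves parts 2) and 3) of Theorem 2.3 and then turns to the efficient-strategy approach of [2].

### A. Hardness beyond the boundary

A *label cover* instance consists of a bipartite multigraph $(I,J,E)$ without isolated vertices, label sets $\Lambda$ and $\Sigma$, and a map $\varphi_e:\Lambda\to\Sigma$ for each edge. A labeling assigns $\ell_i\in\Lambda$ to each $i\in I$ and $c_j\in\Sigma$ to each $j\in J$. It satisfies $e=(i,j)$ if $\varphi_e(\ell_i)=c_j$. The *value* of the instance is the largest fraction of edges that a labeling satisfies.

We use the following theorem of Moshkovitz and Raz [12] (see also [13]). For every fixed $\delta>0$, a polynomial-time reduction maps a 3SAT formula of size $n$ to a label cover instance with $n^{1+o(1)}$ edges and label sets of size bounded in terms of $\delta$. The value is $1$ if the formula is satisfiable and at most $\delta$ otherwise.

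*Theorem 3.1:* Fix $T,\gamma,x,y$ with $(1+\gamma)x+y<\Theta$. A polynomial-time reduction maps a 3SAT formula of size $n$ to a uMDP and a pair $(s_0,a_0)$ such that:

1) if the formula is satisfiable, $a_0$ is efficient at $s_0$;
2) otherwise, $\Delta_{\mathbf r}(s_0,a_0)>y$ for all $\mathbf r\in\mathcal R_x$.

The uMDP has $n^{1+o(1)}$ states, a bounded number of actions per state, and $W=1$. In the interval case every interval has length one.

The idea is to give $a_0$ a competitor. If the formula is unsatisfiable, the competitor can nearly match whatever $a_0$ earns from the third step on, for all bounded rewards. Enlarging $\mathcal R$ then helps $a_0$ essentially only in the first two steps, which accounts for the coefficient $1+\gamma$.

*Proof:* Choose an integer $h\ge2$ such that
$$\Theta-(1+\gamma)x-(3+2x)\Theta/h>y, \tag{2}$$
and take the label cover instance for $\delta=h^{-3}$. Add unused labels to $\Sigma$ until $q\triangleq|\Sigma|$ is a multiple of $h^2$. This does not change the value. Put $m\triangleq q/h$.

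Let $e=(i,j)$ be a uniformly random edge, and let $\mathbf c=(c_1,\dots,c_m)$ be independent of $e$ and uniform on $\Sigma^m$. For $f:J\times\Sigma\to\mathbb R$ define
$$F(f)\triangleq\mathbb E_i\max_{\ell\in\Lambda}\mathbb E\big[f(j,\varphi_e(\ell))\mid i\big],\qquad G(f)\triangleq\mathbb E_{j,\mathbf c}\max_{1\le k\le m}f(j,c_k).$$
Let $\mathcal D$ be the set of $f\ge0$ with $\sum_c f(j,c)=1$ for every $j$. The next lemma compares $F$ and $G$. Its proof uses the standard step of labeling a vertex at random from a short list (cf. [14]).

*Lemma 3.2:*

1) If the value is $1$, some $f\in\mathcal D$ has $F(f)=1$ and $G(f)\le1/h$.
2) If the value is at most $h^{-3}$, then $F(f)\le h^{-3}$ for all $f\in\mathcal D$. Moreover, $F(f)-G(f)\le2M/h$ for every $f$ with values in $[0,M]$.

*Proof:* For 1), let $f(j,\cdot)$ be the indicator of the label of $j$ in a labeling that satisfies all edges. Then $F(f)=1$, and a union bound gives $G(f)\le m/q=1/h$.

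For 2), fix labels $\ell_i$ attaining the maxima in $F(f)$. If $f\in\mathcal D$, draw the label of each $j$ from $f(j,\cdot)$. The expected fraction of satisfied edges is $F(f)$, so $F(f)\le h^{-3}$.

For the last claim we may scale so that $M=1$. Let $C_j$ consist of $h^2$ labels with the largest values of $f(j,\cdot)$, and let $t_j$ be the smallest of these values. Then
$$f(j,c)\le t_j+\mathbf 1(c\in C_j),\qquad\forall c\in\Sigma.$$
Labeling each $j$ uniformly from $C_j$ satisfies an expected fraction $h^{-2}\Pr[\varphi_e(\ell_i)\in C_j]$ of the edges. This probability is therefore at most $1/h$, and so $F(f)\le\mathbb E\,t_j+1/h$.

The tuple $\mathbf c$ misses $C_j$ with probability $(1-h^2/q)^m\le \exp(-h)\le1/h$. Hence $G(f)\ge\mathbb E\,t_j-1/h$. Subtracting proves the claim. ■

**Dynamics.** The root $s_0$ has two actions, $a_0$ and $b_0$.

- Action $a_0$ leads to a *left state* $i\in I$, distributed as above. The actions at $i$ are the labels $\ell\in\Lambda$. Action $\ell$ draws a uniform edge $e=(i,j)$ at $i$ and leads to the *terminal state* $[j,\varphi_e(\ell)]$.
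- Action $b_0$ leads to a *menu state* $(j,\mathbf c)\in J\times\Sigma^m$, distributed as above. Its actions are $k=1,\dots,m$, and action $k$ leads to $[j,c_k]$.
- Each terminal state $[j,c]$ has one action. It is absorbing if $T=\infty$. Otherwise it begins its own chain of $T-2$ single-action states.

Since $q$, $m$ and $|\Lambda|$ are bounded, the numbers of states and actions are as claimed. We call the rewards collected from $[j,c]$ onward its *terminal rewards*.

Define $f_{\mathbf r}(j,c)\triangleq\gamma^2v_{\mathbf r}([j,c])$. In both constructions below, every $\mathbf r\in\mathcal R_x$ has terminal rewards in $[0,1+x]$, and nonnegative rewards for $b_0$ and at the menu states. So $f_{\mathbf r}$ takes values in $[0,(1+x)\Theta_2]$. If the formula is unsatisfiable, Lemma 3.2 then gives
$$Q_{\mathbf r}(s_0,b_0)\ge G(f_{\mathbf r})\ge F(f_{\mathbf r})-2(1+x)\Theta_2/h,\qquad\forall\,\mathbf r\in\mathcal R_x. \tag{3}$$

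**Interval case.** Put $g\triangleq1+\gamma+(1-1/h)\Theta_2$. Let $r(s_0,a_0)$ range over $[-g,1-g]$, and let every other reward range over $[0,1]$.

Suppose the formula is satisfiable, and take $f$ from part 1) of the lemma. Set the terminal rewards of $[j,c]$ to $f(j,c)$. Set the rewards of $a_0$ and of the left states to their upper ends, and those of $b_0$ and of the menu states to zero. Then
$$Q_{\mathbf r}(s_0,a_0)-Q_{\mathbf r}(s_0,b_0)=1-g+\gamma+\Theta_2\big(F(f)-G(f)\big)\ge0,$$
so $a_0$ is efficient.

Suppose the formula is unsatisfiable. Every $\mathbf r\in\mathcal R_x$ satisfies
$$Q_{\mathbf r}(s_0,a_0)\le-g+(1+\gamma)(1+x)+F(f_{\mathbf r}).$$
Together with (3) and (2), this yields
$$\Delta_{\mathbf r}(s_0,a_0)\ge\Theta_2-(1+\gamma)x-(3+2x)\Theta_2/h>y .$$

**Polytope case.** Put $g\triangleq(1-1/h)\Theta_1$. Each $f\in\mathcal D$ defines a reward vector as follows. The terminal rewards of $[j,c]$ equal $f(j,c)$,
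$$r(i,\ell)=\mathbb E\big[f(j,\varphi_e(\ell))\mid i\big],\qquad r(s_0,a_0)=-g,$$
and all other rewards are zero. Let $\mathcal R$ be the set of these vectors. The numbers $f(j,c)$ are themselves coordinates of $\mathbf r$, so $\mathcal R$ is given by polynomially many linear constraints. It has $W=1$.

If the formula is satisfiable, the $f$ from part 1) of the lemma gives
$$Q_{\mathbf r}(s_0,a_0)-Q_{\mathbf r}(s_0,b_0)\ge-g+\gamma+(1-1/h)\Theta_2\ge0 .$$

If it is unsatisfiable, let $\mathbf r\in\mathcal R_x$ be a perturbation of the vector defined by $f\in\mathcal D$. At each left state, bound the maximum of a sum by the sum of the maxima. This gives
$$Q_{\mathbf r}(s_0,a_0)\le-g+(1+\gamma)x+\gamma F(f)+F(f_{\mathbf r}).$$
By the lemma, $F(f)\le h^{-3}\le2(1+x)/h$. Since $\gamma+\Theta_2=\Theta_1$, inequalities (3) and (2) yield
$$\Delta_{\mathbf r}(s_0,a_0)\ge\Theta_1-(1+\gamma)x-(3+2x)\Theta_1/h>y .\qquad■$$

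A test with accuracy $(x,y)$ keeps $a_0$ in these instances exactly when the formula is satisfiable. This proves part 2) of Theorem 2.3. A test with the running time in part 3) would decide 3SAT formulas with $n$ clauses in time $2^{o(n)}$, which ETH excludes [15]. This proves part 3).

Exhaustive search nearly matches the latter bound when the number of actions is bounded. Indeed, one LP decides whether a given deterministic strategy is optimal at every state for some $\mathbf r\in\mathcal R$ (cf. [16]). Exact elimination therefore takes at most $|A|^{|S|}$ LPs.

### B. Consequences for the efficient-strategy approach

The LP in Theorem 4.8 of [2] grows with the number of strategies left after elimination. The next corollary shows that a polynomial-time test can leave exponentially more of them than exact elimination does.

*Corollary 3.3:* Fix $T$, $\gamma$ and $\eta\in(0,1)$, and suppose P ≠ NP. For every polynomial-time elimination test there are infinitely many interval uMDPs in which, with $N=|S|$, at most $2^{N^\eta}$ stationary deterministic strategies use only efficient actions, while at least $2^{N-N^\eta}$ use only kept actions.

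*Proof:* Take the interval instance of Theorem 3.1 for $x=y=0$. Say it has $N_0$ states and at most $k$ actions per state. Add copies of the root until there are $N=(kN_0)^{\lceil1/\eta\rceil}$ states. No transition enters a root, so Theorem 3.1 applies to each copy.

For a satisfiable formula, the test keeps every copy of $a_0$. It must do the same for infinitely many of the instances built from unsatisfiable formulas, since otherwise it would decide 3SAT.

In such an instance, $b_0$ is the only efficient action at each root. So at most $k^{N_0}\le2^{N^\eta}$ strategies use only efficient actions. The test keeps both actions at each root and at least one action at every other state. This leaves at least $2^{N-N_0}\ge2^{N-N^\eta}$ strategies. ■

In [2], the lack of a guarantee for elimination is attributed to the hardness of minimax regret. Exact elimination is in fact hard even where minimax regret is easy. With one uncertain reward, $\mathcal R$ has two vertices, and Theorem 4.5 of [2] finds a minimax regret strategy in polynomial time. The following is proved in Appendix I.

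*Proposition 3.4:* Let $T=\infty$ and fix $\gamma$. Deciding whether an action is efficient is NP-complete, even if each state has at most two actions and all rewards but one are known exactly.

## IV. An Optimal Elimination Test

This section proves part 1) of Theorem 2.3. Efficiency of $a_0$ requires the Bellman inequalities to hold with at least one equality at every state, which is a nonconvex condition. We retain only the equality at $(s_0,a_0)$, and we cap the values by $\mathbf U$.

*Algorithm 4.1:*

1) Compute $\overline{\mathbf r}$ and $\mathbf U$.
2) Keep $a_0$ if and only if the following LP in $(\mathbf r,\mathbf v)$ is feasible:
$$\begin{aligned}
&v(s)\ge r(s,a)+\gamma\mathbf p_{sa}^\top\mathbf v,\quad\forall s,a;\\
&v(s_0)=r(s_0,a_0)+\gamma\mathbf p_{s_0a_0}^\top\mathbf v;\\
&\mathbf v\le\mathbf U;\qquad\mathbf r\in\mathcal R.
\end{aligned} \tag{4}$$

The algorithm runs in polynomial time, even when $\gamma$ is part of the input. It does not depend on $x$ or $y$.

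*Theorem 4.2:* Algorithm 4.1 is an elimination test. With $\Theta$ as in Theorem 2.3, it has accuracy $(x,y)$ for all $x,y\ge0$ such that $(1+\gamma)x+y\ge\Theta$.

*Proof:* If $a_0$ is optimal under $\mathbf r\in\mathcal R$, then $(\mathbf r,\mathbf v_{\mathbf r})$ satisfies (4). So no efficient action is discarded.

Now let $(\mathbf r,\mathbf v)$ be any solution of (4). Put $\hat{\mathbf r}=\overline{\mathbf r}$ in the interval case and $\hat{\mathbf r}=\mathbf r$ in the polytope case. In both cases $\mathbf r\le\hat{\mathbf r}$, and
$$\mathbf r\le\mathbf r'\le\hat{\mathbf r}+xW\mathbf 1\quad\Longrightarrow\quad\mathbf r'\in\mathcal R_x. \tag{5}$$

We will lower $\mathbf v$ until it is the optimal value of such an $\mathbf r'$. Let $\mathbf u$ solve the coordinatewise equation
$$\mathbf u=\min\{\mathbf v,\ B_{\hat{\mathbf r}}\mathbf u+xW\mathbf 1\}. \tag{6}$$
A solution exists by contraction if $T=\infty$, and by backward induction otherwise.

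**Step 1:** We show that $\mathbf u\ge B_{\mathbf r}\mathbf u$ and $\mathbf u\ge\mathbf L$.

Since $\mathbf u\le\mathbf v$, we have $B_{\mathbf r}\mathbf u\le B_{\mathbf r}\mathbf v\le\mathbf v$. Also $B_{\mathbf r}\mathbf u\le B_{\hat{\mathbf r}}\mathbf u$. By (6), $\mathbf u\ge B_{\mathbf r}\mathbf u$, and therefore $\mathbf u\ge\mathbf v_{\mathbf r}\ge\mathbf L$.

**Step 2:** We show that every $s$ with $p(s|s_0,a_0)>0$ satisfies
$$\gamma\big(v(s)-u(s)\big)\le(x+y)W. \tag{7}$$

This is clear if $u(s)=v(s)$. Otherwise the second term attains the minimum in (6). Using $\mathbf v\le\mathbf U$ and Step 1,
$$v(s)-u(s)\le U(s)-(B_{\hat{\mathbf r}}\mathbf L)(s)-xW.$$
In the polytope case, $B_{\hat{\mathbf r}}\mathbf L\ge B_{\underline{\mathbf r}}\mathbf L=\mathbf L$, so (1) gives
$$U(s)-(B_{\hat{\mathbf r}}\mathbf L)(s)\le W\tau(s).$$
In the interval case, $\mathbf U=B_{\hat{\mathbf r}}\mathbf U$, so (1) gives
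$$U(s)-(B_{\hat{\mathbf r}}\mathbf L)(s)\le\max_a\gamma\mathbf p_{sa}^\top(\mathbf U-\mathbf L)\le W(\tau(s)-1).$$
Because $s$ is a successor state, it is not in the first stage when $T$ is finite. For either kind of horizon, then, $\gamma\tau(s)\le\Theta_1$ and $\gamma(\tau(s)-1)\le\Theta_2$. In both cases we obtain
$$\gamma\big(v(s)-u(s)\big)\le(\Theta-\gamma x)W\le(x+y)W .$$

**Step 3:** We construct the reward. Define
$$r'(s,a)\triangleq\min\{\hat r(s,a)+xW,\ u(s)-\gamma\mathbf p_{sa}^\top\mathbf u\}.$$
Both terms are at least $r(s,a)$, the second by Step 1. So $\mathbf r'\in\mathcal R_x$ by (5). By (6),
$$B_{\mathbf r'}\mathbf u=\min\{B_{\hat{\mathbf r}}\mathbf u+xW\mathbf 1,\ \mathbf u\}=\mathbf u,$$
and hence $\mathbf v_{\mathbf r'}=\mathbf u$.

Finally, $u(s_0)\le v(s_0)\le\hat r(s_0,a_0)+\gamma\mathbf p_{s_0a_0}^\top\mathbf v$ by (4). Together with (7), this gives
$$\begin{aligned}
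\Delta_{\mathbf r'}(s_0,a_0)&=\max\{0,\ u(s_0)-\gamma\mathbf p_{s_0a_0}^\top\mathbf u-\hat r(s_0,a_0)-xW\}\\
&\le\max\{0,\ \gamma\mathbf p_{s_0a_0}^\top(\mathbf v-\mathbf u)-xW\}\le yW .\qquad■
\end{aligned}$$

## V. Distance to Optimality of an Action

We now fix a nominal reward vector $\mathbf r_0$ and ask how much uncertainty can be tolerated before an action must be kept.

*Definition 5.1:* The *critical radius* of $(s_0,a_0)$ is
$$\rho\triangleq\min\{\|\mathbf r-\mathbf r_0\|_\infty\mid\Delta_{\mathbf r}(s_0,a_0)=0\}.$$

If $\Delta$ denotes the nominal gap, the elementary estimates are $\Delta/(2\Theta_0)\le\rho\le\Delta/2$. They determine $\rho$ within a factor $\Theta_0$. The best possible improvement is by a factor of exactly $1+\gamma$.

*Theorem 5.2:* Fix $T$ and $\gamma$, and let $\kappa\triangleq\Theta_0/(1+\gamma)$. A number $\epsilon^*$ with $\epsilon^*\le\rho\le\kappa\epsilon^*$ can be computed in polynomial time. Approximating $\rho$ within any constant factor smaller than $\kappa$ is NP-hard. In particular, the threshold is $1/(1-\gamma^2)$ for $T=\infty$, and $T/2$ for an undiscounted problem with $T\ge3$ stages.

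*Proof:* Note that $\kappa=1+\Theta_2/(1+\gamma)$. Let $\mathcal R$ be the box of radius $\epsilon$ around $\mathbf r_0$. Then $W=2\epsilon$ and $\mathbf U=\mathbf v_{\mathbf r_0}+\epsilon\boldsymbol\tau$. Up to a constant shift, $\mathcal R_x$ is the box of radius $(1+x)\epsilon$ around $\mathbf r_0$.

The constraints (4) are linear in $(\mathbf r,\mathbf v,\epsilon)$, so an LP finds the least feasible radius $\epsilon^*$. The radius $\rho$ is feasible, so $\epsilon^*\le\rho$. Theorem 4.2 with $x=\kappa-1$ and $y=0$ gives $\rho\le\kappa\epsilon^*$.

For the lower bound, fix $0\le x<\kappa-1$. Take the interval instance of Theorem 3.1 with $y=0$, and let $\mathbf r_0$ be the center of its box. Then $\rho\le1/2$ if the formula is satisfiable, and $\rho>(1+x)/2$ otherwise. ■

## VI. Conclusion

We determined, assuming P ≠ NP, how accurately actions can be eliminated in polynomial time when the rewards lie in intervals or in a polytope and the dynamics are known. One LP is optimal in both settings. Under ETH, any fixed improvement on its worst-case accuracy requires nearly exponential time. This limits what action elimination can contribute to the efficient-strategy approach to minimax regret.

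The main reduction uses actions with many possible successors. It does not determine the attainable accuracy for sparse or deterministic dynamics.

## Appendix I
## Proof of Proposition 3.4

The reduction represents a signed quantity as the difference of two state values. A similar device appears in the work of Balaji et al. [17] on value iteration. The idea that a one-parameter family of LPs can search through all subsets appears in Disser and Skutella [18].

For membership in NP, guess a stationary deterministic strategy that chooses $a_0$ at $s_0$. Then solve (4) with equality at every action this strategy chooses. The hardness proof has two steps. Write $t_+\triangleq\max\{t,0\}$.

**Step 1: Simulating a program.** Consider a program with real input $\theta$ and integer weights $w_{kj}$:
$$\xi_0=1,\qquad\xi_1=\theta,\qquad z_k=\sum_{j<k}w_{kj}\xi_j,\qquad\xi_k=(z_k)_+\qquad(2\le k\le K).$$
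Let $\lambda\triangleq\gamma/(1+\max_k\sum_j|w_{kj}|)$.

Create a sink and states $k^+,k^-$ for $0\le k\le K$. The sink and the states $0^\pm,1^\pm$ are absorbing. State $0^+$ pays $1-\gamma$ per step, and state $1^+$ pays $(1-\gamma)\lambda\theta$. All other rewards are zero.

For $k\ge2$ define two actions.

- Action *plus* moves, for each $j<k$, with probability $|w_{kj}|\lambda^{k-j}/\gamma$ to $j^+$ if $w_{kj}>0$ and to $j^-$ if $w_{kj}<0$.
- Action *minus* does the same with $j^+$ and $j^-$ exchanged.

These probabilities sum to at most one, and the remainder goes to the sink. State $k^+$ has both actions, and state $k^-$ has only *minus*. All numbers have polynomial bit length.

We claim that $v(k^+)-v(k^-)=\lambda^k\xi_k$. This holds for $k=0,1$. If it holds below $k$, then
$$Q(k^+,\textit{plus})-Q(k^+,\textit{minus})=\sum_{j<k}w_{kj}\lambda^{k-j}\lambda^j\xi_j=\lambda^kz_k .$$
Since $v(k^-)=Q(k^+,\textit{minus})$, the claim follows for $k$. In particular, *plus* is optimal at $K^+$ exactly when $z_K\ge0$.

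**Step 2: Encoding Subset Sum.** Let $d_1,\dots,d_n$ and the target $D$ be integers. For $k=n,n-1,\dots,1$ compute
$$t_k=\theta-2^{k-1}-\sum_{j>k}2^{j-1}\beta_j,\qquad\beta_k=(t_k+1)_+-(t_k)_+ .$$
Always $\beta_k\in[0,1]$. If $\theta$ is an integer in $[0,2^n)$, the $\beta_k$ are its binary digits. End the program with
$$z_K=-\sum_k\min\{\beta_k,1-\beta_k\}-\Big|\sum_kd_k\beta_k-D\Big| .$$
Since $\min\{\beta,1-\beta\}=\beta-(2\beta-1)_+$ and $|t|=t_++(-t)_+$, this is a program of the form in Step 1. It has $O(n)$ lines and weights of polynomial bit length.

Now $z_K\ge0$ exactly when all $\beta_k$ are in $\{0,1\}$ and $\sum_kd_k\beta_k=D$. Let $\theta$ range over $[0,2^n]$, so that only the reward at $1^+$ is uncertain. Then *plus* is efficient at $K^+$ if and only if the Subset Sum instance has a solution. ■
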